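# Sharp dependence on depth of the backward error of Gaussian ReLU networks in floating-point arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing backward error bounds for neural networks charge each rounding error to the layer that commits it. The backward error is however a minimum over perturbations of all the layers, so we ask how many layers can share the errors. We answer this for bias-free ReLU or linear networks with Gaussian weights and input, large width $n$, $m\le n$ linear outputs and depth $2\le p\le e^{cn}$. Inner products use recursive summation, and the unit roundoff $u$ is below a fixed inverse power of $np$. For typical data, the componentwise backward error has order $u\sqrt{m/(np)}$ up to depth $n/m$. Beyond this depth it stays of order $um/n$ if $m\ge2$, whereas for $m=1$ it keeps decreasing like $u/(n\log(2+p/n))$. The upper bounds hold with high probability for mean independent rounding errors of mean zero. The matching lower bounds hold with constant probability if these errors also have variance of order $u^2$. For one output, the same assumptions give a relative forward error of order $(\sqrt{np}+p)u$ in root mean square.

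*Keywords:* floating-point arithmetic; backward error; artificial neural networks; probabilistic error analysis; products of random matrices.

## 1. Introduction

A neural network evaluated in floating-point arithmetic returns the exact output of a network with slightly different weights. The smallest relative change of the weights that achieves this is the backward error. It measures the effect of the arithmetic on the same scale as the quantization of the weights or their uncertainty.

Beuzeville, Buttari, Gratton and Mary [1] developed this notion for feed-forward networks. For width $n$ and exactly evaluated activations, they obtain a deterministic bound of order $nu$ and a probabilistic bound of order $\sqrt n\,u$. For weights of mean zero they also use the analysis of Higham and Mary [8] to estimate the error by a multiple of $u$. None of these bounds decreases with depth. Yet in one experiment [1, Fig. 3] the computed backward error decreases slightly when layers are added, and the authors suggest that the perturbations may be spreading over the layers.

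Later work has mostly concerned the forward error. El Arar et al. [5] bound it componentwise in order to select precisions. Beuzeville, Latz and Higham [2] study its mean and standard deviation under stochastic rounding. Tarawneh [16] derives growth like the square root of the depth from a norm preservation assumption. We know of no previous result that determines how the backward error depends on depth.

This work addresses the following question: *can depth make the backward error arbitrarily small, and if not, how many layers are useful?* We consider Gaussian ReLU or linear networks with $m\le n$ outputs and $2\le p\le e^{cn}$ layers, for large $n$ and small $u$. Under the probabilistic models of section 2, we prove that the backward error has order $\Psi u$, where

$$
\Psi=\sqrt{\frac{m}{n\,p_{\rm eff}}},\qquad
p_{\rm eff}=\begin{cases}\min\{p,\ n/m\}, & m\ge 2,\\[2pt] \min\{p,\ n\log^2(2+p/n)\}, & m=1.\end{cases}\tag{1.1}
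$$

The backward error can thus be far smaller than a single rounding error. However, only $n/m$ layers are useful as soon as there are two outputs. The lower bound applies to every perturbation of the weights, so no other analysis can improve (1.1) under these models.

The importance of the ratio of depth to width for Gaussian products is known from the work of Hanin and Nica [6] and Hanin and Paouris [7]. The scale $n/m$ also appears in the Lyapunov exponents computed by Newman [12]. Those works describe a single product. The backward error depends on all the forward and backward partial products jointly, and on the worst output direction.

Section 2 gives the models and tools, and section 3 a dual expression of the backward error. Section 4 reduces the problem to one sensitivity per layer. Section 5 analyses these sensitivities and proves (1.1) as Theorem 1. Section 6 concludes.

## 2. Background on rounding error analysis

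Absolute values and the symbol $\le$ are taken componentwise, and $\succeq$ is the semidefinite order. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1. *Backward error*

Let $\phi$ be either ReLU or the identity. Given $x\in\mathbb R^n$, $A_1,\dots,A_{p-1}\in\mathbb R^{n\times n}$ and $A_p\in\mathbb R^{m\times n}$, the network computes

$$
y_0=x,\qquad z_i=A_iy_{i-1},\qquad y_i=\phi(z_i)\ \ (i<p),\qquad y=y_p=z_p .
$$

The backward error $\varepsilon_{\rm bwd}$ of a computed output $\widehat y$ is the least $\varepsilon$ such that $\widehat y$ is the exact output for some weights $A_i+\Delta A_i$ with $|\Delta A_i|\le\varepsilon|A_i|$.

In [1] the input may be perturbed as well. Such a perturbation can be moved into the columns of $A_1$, so the resulting error $\varepsilon'$ satisfies $\varepsilon'\le\varepsilon_{\rm bwd}\le2\varepsilon'+\varepsilon'^2$. Our results therefore apply to both definitions.

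### 2.2. *Models of arithmetic and data*

**Model 1** (Floating-point computations) *Inner products are evaluated by recursive summation. Each addition and multiplication has a relative error $\delta$ with $|\delta|\le u$. Operations with a zero operand and evaluations of $\phi$ are exact.*

**Model 2** (Mean independent errors) *Model 1 holds and, given the data, the successive errors satisfy $\mathbb E(\delta_k\mid\delta_1,\dots,\delta_{k-1})=0$.*

This is the probabilistic model of [1]. Stochastic rounding satisfies it, with $u$ equal to twice the usual unit roundoff [4]. Since it allows all errors to vanish, lower bounds need a further assumption.

**Model 3** (Nondegenerate errors) *Model 2 holds and, for a fixed $\nu>0$, every operation whose operands are nonzero in exact arithmetic satisfies $\mathbb E(\delta^2)\ge\nu^2u^2$, given the data.*

For example, independent errors uniform on $[-u,u]$ give $\nu^2=1/3$.

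**Model 4** (Gaussian data) *The entries of $x,A_1,\dots,A_p$ are independent $\mathcal N(0,1)$ variables, regarded as exactly stored.*

For given errors $\delta_k$, multiplying $x$ or a matrix $A_i$ by a positive number does not change $\varepsilon_{\rm bwd}$. Model 4 therefore covers any choice of one variance per layer.

### 2.3. *Probabilistic tools*

We assume throughout that $1\le m\le n$ and $2\le p\le e^{c_*n}$.

An event is *overwhelming* if it fails with probability at most $Ce^{-cn}$, where $c,C>0$ are absolute constants. We choose the absolute constant $c_*>0$ so small that the $O(np)$ such events used below have an overwhelming intersection.

A bound holds *typically* if, for every $\eta>0$ and all $n\ge n_0(\eta)$, it holds with probability at least $1-\eta$ over the data. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may then depend on $\eta$, but not on $m$, $n$ or $p$. Any fixed number of typical bounds typically hold together.

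We use the following two results, with $P(\lambda)=1-2e^{-\lambda^2/2}$.

* (Pinelis [14, Thm 3.5]) If $d_k$ are martingale differences in a Euclidean space and $\|d_k\|\le c_k$, then $\|\sum d_k\|\le\lambda(\sum c_k^2)^{1/2}$ with probability at least $P(\lambda)$.
* (Plan and Vershynin [15, Lemma 2.1]) Let $\mathcal K$ be a set of unit vectors, and let $w(\mathcal K)=\mathbb E\sup_{h\in\mathcal K}|g^Th|$ for a standard Gaussian vector $g$. A standard Gaussian matrix $G$ with $k$ rows satisfies, with probability at least $1-2e^{-kt^2/2}$,
$$
\sup_{h\in\mathcal K}\Big|\tfrac1k\|Gh\|_1-\sqrt{2/\pi}\Big|\le 4w(\mathcal K)/\sqrt k+t. \tag{2.1}
$$

We also use three standard facts (see [18] for background).

* The singular values of a $k\times d$ standard Gaussian matrix, $k\ge d$, are within $\sqrt d+t$ of $\sqrt k$ with probability at least $P(t)$.
* The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net.
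* A coordinate of a uniform unit vector in $\mathbb R^k$ has modulus at most $t$ with probability at most $t\sqrt k$.

## 3. Backward error expression

In this section the data are fixed and generic: no entry of any $z_i$ vanishes, and neither does any partial sum of nonzero products.

Let $H_i^T=\partial y/\partial z_i$, so that $H_p=I$. To first order, the error $\zeta_{ij}$ committed in neuron $j$ of layer $i$ is the sum, over its operations with nonzero operands, of $\delta$ times the exact result. If $b_1,\dots,b_k$ are the nonzero products in this neuron, the squares of these results add up to

$$
t_{ij}^2=\sum_{l=1}^kb_l^2+\sum_{l=2}^k(b_1+\dots+b_l)^2. \tag{3.1}
$$

The first order error in the output is $\Delta y=\sum_iH_i^T\zeta_i$. With $s_i=|A_i||y_{i-1}|$, define

$$
S(\theta)=\sum_{i=1}^ps_i^T|H_i\theta|\quad(\theta\in\mathbb R^m),\qquad T=\sum_{i=1}^pH_i^T\operatorname{diag}(t_i)^2H_i .
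$$

Following the linearization in [1, sect. 3.2], let $\varepsilon_1$ be the least $\varepsilon$ such that $\Delta y=\sum_iH_i^T\Delta A_iy_{i-1}$ for some $|\Delta A_i|\le\varepsilon|A_i|$. Comparisons of this kind between rounding errors and data perturbations are classical [11]. The next formula is a form of the Oettli–Prager theorem [13].

**Lemma 1** (Dual expression) *We have $\varepsilon_1=\max_{\theta\ne0}\theta^T\Delta y/S(\theta)$.*

*Proof* Under the constraint $|\Delta A_i|\le\varepsilon|A_i|$, the vector $\Delta A_iy_{i-1}$ ranges over the box $|v|\le\varepsilon s_i$. The attainable sums thus form a compact convex set with support function $\varepsilon S$. This set contains $\Delta y$ exactly when $\theta^T\Delta y\le\varepsilon S(\theta)$ for all $\theta$. □

**Lemma 2** (Comparison with ellipsoids) *Let $B$ be positive definite.*

*(a) Suppose that $S(\theta)^2\ge\theta^TB\theta$ for all $\theta$. Under Model 2, $\varepsilon_1\le\lambda u\operatorname{tr}(B^{-1}T)^{1/2}$ with probability at least $P(\lambda)$.*

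*(b) Suppose that $\Theta$ has orthonormal columns and $S(\Theta\xi)^2\le\xi^TB\xi$ for all $\xi$. Under Model 3, $\mathbb E(\varepsilon_1^2)\ge\nu^2u^2\operatorname{tr}(B^{-1}\Theta^TT\Theta)$.*

*Proof* We have $\Delta y=\sum_k\delta_kw_k$ for fixed vectors $w_k$ with $\sum_kw_kw_k^T=T$. In case (a), Lemma 1 gives $\varepsilon_1\le\|B^{-1/2}\Delta y\|$, and Pinelis's inequality applies. In case (b), it gives $\varepsilon_1\ge\|B^{-1/2}\Theta^T\Delta y\|$. The $\delta_k$ are uncorrelated, so $\mathbb E(\Delta y\Delta y^T)\succeq\nu^2u^2T$. □

## 4. Rounding error analysis of Gaussian layers

From now on Model 4 holds. The goal of this section is to express $S$ and $T$ through one number per layer, and to control the terms neglected in $\varepsilon_1$.

### 4.1. *Activation function*

We first remove the ReLU by a sign symmetrization, as in Hanin and Nica [6].

Let $I_i$ be the set of active neurons in layer $i$, with $I_0$ and $I_p$ full, and let $k_i=|I_i|$. Inactive neurons contribute to neither $S$ nor $T$. Take independent random diagonal sign matrices $\Sigma_i$, with $\Sigma_0$ and $\Sigma_p$ equal to the identity, and set

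$$
W_i=\Sigma_i\,A_i[I_i,I_{i-1}]\,\Sigma_{i-1}.
$$

The linear network with weights $W_i$ has the same $y$, $S$ and $T$ as the original one.

Fix the preceding layers and signs, with $I_{i-1}$ nonempty. For $i<p$, the set $I_i$ is a uniformly random subset. Given also $I_i$, the retained rows are independent Gaussian vectors conditioned to lie in a half-space through the origin. Their random signs make them standard Gaussian again.

Hence, given nonempty active sets, $x,W_1,\dots,W_p$ are independent and standard Gaussian. Moreover, the event

$$
n/4\le k_i\le n\qquad(0\le i<p) \tag{4.1}
$$

is overwhelming. For the identity activation we simply take $W_i=A_i$.

We condition on active sets satisfying (4.1), and all our estimates are uniform in them. Except in the proof of Lemma 4, we now write $y_i=W_iy_{i-1}$ and $H_i=W_{i+1}^TH_{i+1}$.

### 4.2. *Entire layers*

Define the *sensitivity* of layer $i$ in the output direction $\theta$ by

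$$
f_i(\theta)=\|y_{i-1}\|\,\|H_i\theta\|,\qquad f=(f_1,\dots,f_p).
$$

Each $f_i$ is a seminorm, and $\|f(\theta)\|^2=\theta^TF\theta$ with $F=\sum_i\|y_{i-1}\|^2H_i^TH_i$.

**Lemma 3** (Reduction to the sensitivities) *Typically:*

*(a) $S(\theta)\asymp n\|f(\theta)\|_1$ for all $\theta$;*

*(b) $\operatorname{tr}(F^{-1}T)\lesssim nm$;*

*(c) if $m\le n/200$, then $T\succeq cnF$ for an absolute constant $c>0$.*

*Proof* The event $\mathcal E=\{\max_i\|W_i\|\le3\sqrt n\}$ is overwhelming. So is the event that $\|y_i\|\ge c\sqrt n\|y_{i-1}\|$ for $1\le i<p$. Together they give $f_1\lesssim f_2$.

The direction of $y_{i-1}$ is uniform. Hence, overwhelmingly, at least $cn$ entries in the first half of $y_{i-1}$ have modulus at least $c\|y_{i-1}\|/\sqrt n$. Since $W_i$ is independent of $y_{i-1}$, we obtain, overwhelmingly and for all $i,j$,

$$
s_{ij}\ge c\sqrt n\,\|y_{i-1}\|,\qquad \mathbb E(t_{ij}^2\mid y_{i-1})\ge cn\|y_{i-1}\|^2. \tag{4.2}
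$$

The second bound comes from the partial sums with $l\ge k/2$ in (3.1).

(a) The upper bound follows from $\|s_i\|\le\|W_i\|_F\|y_{i-1}\|\le3n\|y_{i-1}\|$. For the lower bound we use an inequality of Kashin type [9]: overwhelmingly,

$$
\sqrt n\,\|h\|_1+\|W_i^Th\|_1\ge cn\|h\|\qquad\text{for all }h\in\mathbb R^{k_i}. \tag{4.3}
$$

To prove it, let $\mathcal K$ be the set of unit vectors with $\|h\|_1\le\tau\sqrt n$. For such vectors and any $\rho>0$, we have $|g^Th|\le\rho\tau\sqrt n+\|(|g|-\rho)_+\|$. Choosing $\rho$ large and then $\tau$ small gives $w(\mathcal K)\le\sqrt n/32$. Then (2.1) with $t=1/4$ gives $\|W_i^Th\|_1\ge k_{i-1}/4$ on $\mathcal K$. For the other unit vectors, the first term of (4.3) suffices.

Let $i\ge2$ and $h=H_i\theta$. By (4.2) and $\|y_{i-1}\|\le3\sqrt n\|y_{i-2}\|$, layers $i$ and $i-1$ together contribute to $S(\theta)$ at least

$$
c\|y_{i-1}\|\big(\sqrt n\|h\|_1+\|W_i^Th\|_1\big)\gtrsim nf_i(\theta).
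$$

Summing over $i$ and using $f_1\lesssim f_2$ proves (a).

(b) By (3.1), $t_{ij}^2=(M_i)_{jj}$ with $M_i=\sum_v(W_iv)(W_iv)^T$. Here $v$ runs over the restrictions of $y_{i-1}$ to one coordinate or to an initial segment of length at least two, so $\sum_v\|v\|^2\le n\|y_{i-1}\|^2$. With $G_i=H_iF^{-1}H_i^T$, layer $i$ contributes $\sum_j(M_i)_{jj}(G_i)_{jj}$ to $\operatorname{tr}(F^{-1}T)$.

For $i<p$, replace $(W_i,W_{i+1})$ by $(OW_i,W_{i+1}O^T)$, where $O$ is a uniformly random orthogonal matrix. This preserves the law of the data, the matrix $F$ and the event $\mathcal E$, and it conjugates $M_i$ and $G_i$ by $O$. The average of the contribution over $O$ is

$$
\frac{\operatorname{tr}M_i\operatorname{tr}G_i+2\operatorname{tr}(M_iG_i)}{k_i+2}\le\frac{3\operatorname{tr}M_i\operatorname{tr}G_i}{k_i}\le108\,n\|y_{i-1}\|^2\operatorname{tr}G_i\quad\text{on }\mathcal E.
$$

These bounds add up to at most $108nm$, because $\sum_i\|y_{i-1}\|^2\operatorname{tr}G_i=m$.

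Since $F\succeq\|y_{p-1}\|^2I$, the last layer contributes at most $\|t_p\|^2/\|y_{p-1}\|^2$, whose mean is at most $nm$. Markov's inequality proves (b).

(c) Let $i<p$. Given $y_{i-1}$, the $t_{ij}^2$ are independent nonnegative Gaussian quadratic forms, so their second moments are at most three times their squared means. By the Paley–Zygmund inequality, each exceeds half its mean with probability at least $1/12$. Overwhelmingly, therefore, at least $n/96$ indices $j$ satisfy $t_{ij}^2\ge cn\|y_{i-1}\|^2$.

The matrix $W_{i+1}$ is independent of these indices and of $H_{i+1}$. Restrict $W_{i+1}^T$ to these rows and to the range of $H_{i+1}$. The result is a Gaussian matrix with at least $n/96$ rows and at most $n/200$ columns, whose least singular value is overwhelmingly at least $c\sqrt n$.

Layer $i$ thus contributes at least $cn^2\|y_{i-1}\|^2\|H_{i+1}\theta\|^2\gtrsim nf_{i+1}(\theta)^2$ to $\theta^TT\theta$. We sum over $i$ and use $f_1\lesssim f_2$ again. □

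### 4.3. *Higher order terms*

The terms of order $u^2$ have coefficients that are polynomial in the depth. We make no attempt to optimize the exponents.

**Lemma 4** (Validity of the linearization) *Typically, for all $u\le(np)^{-17}$ and all errors satisfying Model 1,*

$$
\|\widehat y-y-\Delta y\|\lesssim(np)^{14}u^2\|y\|,\qquad|\varepsilon_{\rm bwd}-\varepsilon_1|\lesssim(np)^{16}u^2 .
$$

*Proof* We work with the original network, rescaled so that every $y_i$ has norm one. Let $D_i$ be the coordinate projector onto $I_i$. Typically, for $\Lambda=C(np)^2$ with $C$ large enough,

$$
\|A_i\|_F\le\Lambda,\qquad|z_i|\ge1/\Lambda,\qquad\|D_jA_j\cdots D_{i+1}A_{i+1}D_i\|\le\Lambda\quad(1\le i\le j\le p).
$$

The first bound holds because, before rescaling, $\|A_i\|_F\lesssim n$ and $\|y_{i-1}\|\lesssim\|y_i\|$ for all $i$, typically. The second fails with probability at most $np\sqrt n/\Lambda$, because each $z_i$ has a uniform direction.

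The norm in the third bound is at most $1/|v^To|$. Here $v$ is a leading right singular vector of $W_j\cdots W_{i+1}$, and $o$ is the direction of $W_i\cdots W_1x$, which is uniform and independent of $v$. This bound therefore fails with probability at most $p^2\sqrt n/\Lambda$.

Consider perturbations $|\Delta A_i|\le\omega|A_i|$ with $\omega\le\Lambda^{-5}/8$. Keep the $D_i$ fixed and expand the perturbed $y_j$. The terms of degree $r$ in the perturbations have total norm at most $\binom pr(\omega\Lambda^2)^r\le(\omega\Lambda^3)^r$. Hence $y_j$ moves by at most $2\omega\Lambda^3$, and $z_j$ by at most $4\omega\Lambda^4\le1/(2\Lambda)$.

No sign changes, so the expansion describes the true perturbed network. Its output is within $2\omega^2\Lambda^6$ of the linearization, and all its entries have modulus at least $1/(2\Lambda)$.

The computed output is exact for weights whose entries are multiplied by at most $n$ factors $1+\delta$. This perturbation has $\omega\le2nu$, and it differs from its part linear in the errors by a relative amount at most $(nu)^2$. That linear part produces $\Delta y$. Consequently

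$$
\|\widehat y-y-\Delta y\|\lesssim\Lambda^7u^2,\qquad\varepsilon_1\le nu,\qquad\varepsilon_{\rm bwd}\le2nu .
$$

An optimal perturbation for either the exact or the linearized problem therefore solves the other one up to a residual of norm $O(\Lambda^7u^2)$. Scaling the rows of the last weight matrix by factors $1+O(\Lambda^8u^2)$ removes this residual exactly. □

## 5. Rounding error analysis of deep networks

By Lemmas 2 and 3, the number of layers that share the errors in direction $\theta$ is measured by $\|f(\theta)\|_1^2/\|f(\theta)\|^2$. This section estimates that ratio. We write $L=\min\{p,n/m\}$.

### 5.1. *Neighbouring layers*

We first show that the sensitivities change little over a small multiple of $L$ layers, in all directions at once.

**Lemma 5** *Let $J$ be an integer with $L\le J\le\min\{p,20n\log(2m)\}$, and let $f'$ consist of the last $J$ entries of $f$. Typically, for all $\theta$,*

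$$
\|f'(\theta)\|_1\gtrsim\sqrt L\,\|f'(\theta)\|\gtrsim Lf_p(\theta).
$$

*Proof* Let $\tau>0$ be small and $b=\lfloor\tau L\rfloor$. If $b=0$, then $L\le1/\tau$ and the claim is immediate. Otherwise, split the last $J$ layers into blocks of lengths between $b$ and $2b$. There are at most $40m\log(2m)/\tau$ blocks.

For $n/4\le k\le n$, the function

$$
s\mapsto\log\mathbb E(\chi_k^2/k)^s=s\log(2/k)+\log\Gamma(k/2+s)-\log\Gamma(k/2)
$$

vanishes at $0$ and $1$, and its second derivative is $O(1/n)$ for $|s|\le n/16$. It is thus at most $Cs^2/n$ for $1\le|s|\le n/16$.

The successive products of independent variables $\chi_k^2/k$ form a martingale. Apply Doob's inequality to its powers $s=\pm c'n/b$, with $c'$ small. It follows that the first $2b$ products all lie in $[3/4,5/4]$, except with probability $2e^{-cn/b}\le2e^{-cm/\tau}$.

Let $j$ be the last layer of a block. As $i$ decreases through the block, each of the two sequences

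$$
\frac{\|y_{j-1}\|^2}{k_i\cdots k_{j-1}\|y_{i-1}\|^2},\qquad\frac{\|W_{i+1}^T\cdots W_j^Th\|^2}{k_i\cdots k_{j-1}}
$$

is such a martingale, for any fixed unit vector $h$. For the second one, condition on $H_j$ and take a union bound over a $1/4$-net of the unit sphere in its range. The second sequence then stays in $[1/2,3/2]$ for every $h$ on this sphere. Hence, except with probability $4\cdot9^me^{-cm/\tau}$,

$$
\tfrac12f_j(\theta)\le f_i(\theta)\le2f_j(\theta)\qquad\text{for all }\theta\text{ and all }i\text{ in the block}.
$$

The sum of these probabilities over the blocks tends to zero with $\tau$, uniformly in $m$.

On each block, the Euclidean norm of the sensitivities is then at most $4/\sqrt b$ times their sum. Adding over the blocks gives the first inequality, and the last block gives the second. □

### 5.2. *Distant layers*

We now exhibit output directions on which distant layers have almost no influence.

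Let $1\le r\le n/4$. Let $Y_0\in\mathbb R^{n\times r}$ consist of $x$ followed by $r-1$ coordinate vectors, and set $Y_i=W_iY_{i-1}$. Denote by $\mathcal F$ the $\sigma$-field generated by $Y_0,\dots,Y_p$, and by $\Pi_i$ the orthogonal projector onto $\ker Y_i^T$.

By the usual conditioning of a Gaussian matrix on linear observations, we may write

$$
W_{i+1}=Y_{i+1}Y_i^++\widetilde W_{i+1}\Pi_i,
$$

where the $\widetilde W_i$ are standard Gaussian and independent of each other and of $\mathcal F$. Since $Y_{i+1}^TH_{i+1}=Y_p^T$, we have the orthogonal decomposition

$$
H_i\theta=(Y_i^+)^TY_p^T\theta+\Pi_i\widetilde W_{i+1}^TH_{i+1}\theta .
$$

For an $\mathcal F$-measurable $\theta\neq0$ and $1\le i<p$, it follows that

$$
f_i(\theta)^2=\frac{\|y_i\|^2\|(Y_i^+)^TY_p^T\theta\|^2+\beta_if_{i+1}(\theta)^2}{\alpha_i}. \tag{5.1}
$$

The variables $\alpha_i=\|y_i\|^2/\|y_{i-1}\|^2\sim\chi^2_{k_i}$ are independent and $\mathcal F$-measurable. The variables $\beta_i\sim\chi^2_{k_i-r}$ are independent of each other and of $\mathcal F$.

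For $r\ge2$ we have

$$
\mathbb E(\beta_i/\alpha_i)=\frac{k_i-r}{k_i-2}\le e^{-(r-2)/n}. \tag{5.2}
$$

For $r=1$ we have

$$
\mathbb E\big((\beta_i/\alpha_i)^{1/4}\big)\le e^{-1/(8n)},\qquad\mathbb E(\alpha_i/\beta_i)=\frac{k_i}{k_i-3}. \tag{5.3}
$$

To check the first bound in (5.3), note that

$$
\log\mathbb E\big((\beta_i/\alpha_i)^s\big)=\log\frac{\Gamma(\frac{k_i-1}2+s)\,\Gamma(\frac{k_i}2-s)}{\Gamma(\frac{k_i-1}2)\,\Gamma(\frac{k_i}2)}
$$

vanishes at $s=0$ and $s=1/2$, and has second derivative at least $4/n$ in between.

**Lemma 6** (Decaying directions) *Let $m\ge2$. Typically:*

*(a) $f_{p-l}(\theta)\lesssim m^{5/2}e^{-l/(4n)}f_p(\theta)$ for all $\theta\perp y$ and $0\le l<p$;*

*(b) if $m\le n/200$, there are $d\ge m/5$ orthonormal vectors $\theta_1,\dots,\theta_d$ such that, with $\mu=m/(20n)$,*

$$
\sum_{a=1}^d\sum_{l=0}^{p-1}e^{\mu l}f_{p-l}(\theta_a)^2\lesssim\frac{dn}m\|y_{p-1}\|^2 .
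$$

*Proof* If $Y_p^T\theta=0$, then (5.1) gives $f_{p-l}(\theta)^2=V_lf_p(\theta)^2$, where $V_l=\prod_{i=p-l}^{p-1}\beta_i/\alpha_i$.

(a) Take $r=1$ and an $\mathcal F$-measurable orthonormal basis of $y^\perp$. For each basis vector, $e^{l/(8n)}V_l^{1/4}$ is a nonnegative supermartingale by (5.3). By the maximal inequality, it ever exceeds $m/\eta$ with probability at most $\eta/m$.

Thus, with probability at least $1-\eta$, all basis vectors satisfy $V_l^{1/2}\le(m/\eta)^2e^{-l/(4n)}$ for all $l$. Expanding $\theta$ in this basis costs a further factor $\sqrt m$.

(b) If $m\le5$, take $d=1$ and use (a). If $m\ge6$, take $r=\lceil m/2\rceil$ and $d=m-r$, and choose the $\theta_a$ measurably in $\ker Y_p^T$. Since $r-2\ge m/6$, (5.2) gives $\mathbb E(V_l)\le e^{-ml/(6n)}$ for each of them. Markov's inequality completes the proof. □

### 5.3. *Single output*

With one output, no nonzero direction is orthogonal to $y$, and the first term in (5.1) prevents the decay.

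For any $m$, let $\mathbf e_1$ be the first coordinate vector and $R_i=f_i(\mathbf e_1)/|y^T\mathbf e_1|$. Equation (5.1) with $r=1$ becomes

$$
R_i^2=(1+\beta_iR_{i+1}^2)/\alpha_i, \tag{5.4}
$$

where $R_p$ and all the $\alpha_i,\beta_i$ with $i<p$ are independent. This is a random difference equation of the type studied by Kesten [10]. Related equations with explicit stationary laws appear in [3].

Here the marginal law is immediate. We have $y^T\mathbf e_1=(H_i\mathbf e_1)^TW_iy_{i-1}$, and $W_i$ is independent of the two vectors. Hence each $1/R_i$ is distributed as $|\mathcal N(0,1)|$. In particular, $R_i$ has density at most $t^{-2}$ at $t$, and $\Pr(R_i\ge a)\asymp1/a$ for $a\ge1$.

**Lemma 7** *Let $1\le q\le p$ and $K=1+q/n$. Typically,*

$$
\sum_{i=1}^qR_i\asymp q\log(1+K),\qquad\sum_{i=1}^qR_i^2\asymp qK .
$$

*Proof* For $a\ge1$ let $\psi_a(t)=\min\{1,t^2/a^2\}$, so that $\mathbb E\psi_a(R_i)\asymp1/a$. Iterating (5.4) gives

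$$
R_i^2=U+VR_{i+l}^2,\qquad V=\prod_{j=i}^{i+l-1}\beta_j/\alpha_j, \tag{5.5}
$$

where $U\ge0$ and $(U,V)$ is independent of $R_{i+l},\dots,R_p$.

*Upper bounds.* Continue (5.4) down to $i=1-n$ with $k_i=n$. This amounts to adding layers in front of the network, so the marginal law is unchanged.

Let $\sigma$ be the largest $i\in[1,q]$ with $R_i\ge a$, if there is one. The event $\{\sigma=i\}$ depends only on $R_i,\dots,R_q$. For $0\le l<n$, (5.5), Jensen's inequality and (5.3) give

$$
\mathbb E\big(\psi_a(R_{i-l})\mid\sigma=i\big)\ge\mathbb E\min\{1,V\}\ge\frac1{1+\mathbb E(1/V)}\ge c .
$$

Therefore

$$
cn\Pr\Big(\max_{1\le i\le q}R_i\ge a\Big)\le\sum_{i=1-n}^q\mathbb E\psi_a(R_i)\lesssim\frac{nK}a ,
$$

so the maximum is typically $O(K)$. Moreover, $\mathbb E(R_i\mathbf 1_{R_i\le a})\le1+\log a$ and $\mathbb E(R_i^2\mathbf 1_{R_i\le a})\le a$. Markov's inequality gives both upper bounds.

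*Lower bounds.* By (5.5),

$$
\psi_a(R_i)\le\min\{1,U/a^2\}+V^{1/4}(R_{i+l}/a)^{1/2}.
$$

The first term on the right is independent of $R_{i+l}$ and is at most $\psi_a(R_i)$. Using (5.3) and the bound on the density, we obtain

$$
\operatorname{Cov}\big(\psi_a(R_i),\psi_a(R_{i+l})\big)\le e^{-l/(8n)}\int_0^\infty\psi_a(t)\Big(\frac ta\Big)^{1/2}\frac{dt}{t^2}\le\frac3a\,e^{-l/(8n)} .
$$

Thus $N_a=\sum_{i=1}^q\psi_a(R_i)$ has mean of order $q/a$ and variance $O(qn/a)$. By Chebyshev's inequality, $N_a\ge cq/a$ except with probability $O(na/q)$.

Let $\tau>0$ be small, and suppose first that $K\ge\tau^{-2}$. Except with probability $O(\tau)$, the bound on $N_a$ holds for all $a=1,2,4,\dots$ up to $\tau K$. There are at least $\frac12\log_2K$ such values. Since $\sum_aa\psi_a(t)\le4t$,

$$
\sum_iR_i\ge\tfrac14\sum_aaN_a\gtrsim q\log K .
$$

The largest value of $a$ gives $\sum_iR_i^2\ge a^2N_a\gtrsim qK$.

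Suppose now that $K<\tau^{-2}$. Typically $\sum_iR_i^{-1}\lesssim q$, by Markov's inequality. The Cauchy–Schwarz inequality then gives $\sum_iR_i\gtrsim q$ and $\sum_iR_i^2\gtrsim q$, as required. □

### 5.4. *Multi-layer neural network*

Lemma 5 covers only the last $O(n\log(2m))$ layers. The earlier ones act essentially on a single output direction, which lets us treat them with Lemma 7.

**Lemma 8** (Effective depth) *Typically, $\|f(\theta)\|_1^2\gtrsim p_{\rm eff}\|f(\theta)\|^2$ for all $\theta$. If $m=1$, the reverse inequality also holds typically.*

*Proof* If $m=1$, Lemma 7 shows that the ratio of the squared norms has order

$$
\frac{p\log^2(2+p/n)}{1+p/n}\asymp p_{\rm eff}.
$$

Let $m\ge2$ and $J=\lceil16n\log m\rceil$. If $p\le J+n$, we apply Lemma 5 to all the layers. Otherwise write $f=(\bar f,f')$, where $f'$ has $J$ entries and $\bar f$ has more than $n$. Lemma 5 deals with $f'$ and gives $(n/m)f_p(\theta)\lesssim\|f(\theta)\|_1$. It remains to show that $\sqrt n\|\bar f(\theta)\|\lesssim\|f(\theta)\|_1$.

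Write $\theta=\gamma\mathbf e_1+\theta^\perp$ with $\gamma=y^T\theta/y^T\mathbf e_1$, so that $\theta^\perp\perp y$. The direction of $y$ is uniform, so typically $\|\theta^\perp\|\lesssim\sqrt m\|\theta\|$ for all $\theta$. For $l\ge J$, Lemma 6(a) gives

$$
f_{p-l}(\theta^\perp)\lesssim m^{-1}e^{-(l-J)/(4n)}f_p(\theta).
$$

Summing these bounds and their squares, we find

$$
\|\bar f(\theta^\perp)\|_1+\sqrt n\,\|\bar f(\theta^\perp)\|\lesssim\frac nmf_p(\theta)\lesssim\|f(\theta)\|_1 .
$$

Lemma 7 with $q=p-J$ gives $\sqrt n\|\bar f(\mathbf e_1)\|\lesssim\|\bar f(\mathbf e_1)\|_1$. Two uses of the triangle inequality now yield

$$
\sqrt n\,\|\bar f(\theta)\|\lesssim\|\bar f(\gamma\mathbf e_1)\|_1+\|f(\theta)\|_1\le\|\bar f(\theta^\perp)\|_1+2\|f(\theta)\|_1\lesssim\|f(\theta)\|_1 .\qquad\square
$$

We can now state the main result.

**Theorem 1** (Backward error of Gaussian networks) *There is an absolute constant $c_*>0$ such that, for all $\eta,\nu\in(0,1)$, there are $c,C,n_0>0$ with the following property. Let $n\ge n_0$, $1\le m\le n$ and $2\le p\le e^{c_*n}$, and let $\Psi$ be given by (1.1). Consider the ReLU or linear network of section 2.1 with data satisfying Model 4. With probability at least $1-\eta$ over the data, the following statements hold for every $u\le(np)^{-17}$.*

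*(a) Under Model 2, for every $\lambda\ge1$,*
$$\varepsilon_{\rm bwd}\le C\lambda\Psi u$$
*with probability at least $P(\lambda)$ over the rounding errors.*

*(b) Under Model 3,*
$$\varepsilon_{\rm bwd}\ge c\,\Psi u$$
*with probability at least $c$ over the rounding errors.*

*Both statements hold for $\varepsilon_1$ without the restriction on $u$.*

*Proof* We have $\Psi\ge(np)^{-1/2}$, so Lemma 4 gives $|\varepsilon_{\rm bwd}-\varepsilon_1|\lesssim\Psi u/\sqrt{np}$. For large $n_0$ it is therefore enough to treat $\varepsilon_1$.

(a) By Lemmas 3(a) and 8, Lemma 2(a) applies with $B=cn^2p_{\rm eff}F$. Lemma 3(b) gives $\operatorname{tr}(B^{-1}T)\lesssim m/(np_{\rm eff})=\Psi^2$.

(b) By (a), $\mathbb E(\varepsilon_1^4)\lesssim\Psi^4u^4$. By the Paley–Zygmund inequality, it suffices to prove that $\mathbb E(\varepsilon_1^2)\gtrsim\nu^2\Psi^2u^2$.

Discarding outputs cannot increase $\varepsilon_1$. If $m>n/200$, keeping only $\lfloor n/200\rfloor$ of them changes $\Psi$ by a bounded factor. We may thus assume that $m\le n/200$, so that $T\succeq cnF$. We apply Lemma 2(b) in two cases.

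Suppose first that $m=1$ or $p\le n/m$. Then $\|f\|_1^2\lesssim p_{\rm eff}\|f\|^2$, by Lemma 8 or by the Cauchy–Schwarz inequality. We take $\Theta=I$ and $B=Cn^2p_{\rm eff}F$, which gives $\operatorname{tr}(B^{-1}T)\gtrsim\Psi^2$.

Suppose next that $m\ge2$ and $p>n/m$. Take $\Theta=[\theta_1,\dots,\theta_d]$ from Lemma 6(b), and define the positive definite matrix $Q$ by

$$
\xi^TQ\xi=\sum_{l=0}^{p-1}e^{\mu l}f_{p-l}(\Theta\xi)^2 .
$$

Since $\sum_le^{-\mu l}\lesssim n/m$, Lemma 3(a) and the Cauchy–Schwarz inequality allow us to take $B=C(n^3/m)Q$. Lemmas 5 and 6(b) give respectively

$$
\Theta^TT\Theta\succeq c\,\frac{n^2}m\|y_{p-1}\|^2I,\qquad\operatorname{tr}(Q^{-1})\ge\frac{d^2}{\operatorname{tr}Q}\gtrsim\frac{dm}{n\|y_{p-1}\|^2}.
$$

Hence $\operatorname{tr}(B^{-1}\Theta^TT\Theta)\gtrsim dm/n^2\gtrsim m^2/n^2=\Psi^2$. □

For one output, the componentwise relative condition number with respect to the weights is $\kappa=S(1)/|y|$. The same analysis determines it, together with the forward error.

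**Corollary 1** (Condition number and forward error) *In the setting of Theorem 1, let $m=1$. Typically $\kappa\asymp np\log(2+p/n)$. If Model 3 holds and $u\le(np)^{-17}$, then typically*

$$
\frac{\big(\mathbb E|\widehat y-y|^2\big)^{1/2}}{|y|}\asymp(\sqrt{np}+p)\,u,
$$

*where the mean is over the rounding errors and the constants, including $n_0$, also depend on $\nu$.*

*Proof* Lemma 3 gives $\kappa\asymp n\sum_iR_i$ and $T/y^2\asymp n\sum_iR_i^2$. Moreover, $\nu^2u^2T\le\mathbb E(\Delta y^2)\le u^2T$. The result follows from Lemmas 7 and 4. □

### 5.5. *Summary and discussion*

TABLE 1 *Order of the backward error under the assumptions of Theorem 1.*

| Outputs | Depth | Backward error |
|---|---|---|
| $m\ge1$ | $p\le n/m$ | $u\sqrt{m/(np)}$ |
| $m\ge2$ | $p\ge n/m$ | $u\,m/n$ |
| $m=1$ | $p\ge n$ | $u/\big(n\log(2+p/n)\big)$ |

Table 1 lists the three regimes. For a fixed number of outputs and $p\ge n$, Theorem 1 improves the probabilistic bound of [1] by a factor of order at least $n^{3/2}$. It improves the estimate for data of mean zero by a factor of order at least $n$. The bounds of [1], on the other hand, hold for arbitrary weights.

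Corollary 1 shows that the forward error grows linearly with the depth once $p\ge n$, although the rounding errors are uncorrelated. The cause is the heavy tail of the sensitivities $R_i$.

When $m=n$, the backward error has order $u$ at every depth covered by the theorem, so extra layers gain at most a constant factor. This is consistent with the slight decrease seen in [1, Fig. 3] for layers of equal size. That experiment uses tanh, however, and is not covered by our result.

The limit of $n/m$ useful layers depends on the distribution of the weights, as the following comparison shows.

**Proposition 1** (Orthogonal weights) *Let $\phi$ be the identity, $m=n$ and $2\le p\le e^{c_*n}$. Let $x$ be standard Gaussian and the $A_i$ uniformly random orthogonal matrices, all independent. For data in an overwhelming event, Model 2 implies $\varepsilon_1\le C\lambda u/\sqrt p$ with probability at least $P(\lambda)$, where $C$ is an absolute constant.*

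*Proof* Each row of $A_i$ is distributed as a Gaussian vector divided by its norm. The argument for (4.2) therefore gives $s_{ij}\ge c\|x\|$.

Kashin's theorem [9, 17] states that, overwhelmingly, $\|h\|_1+\|A_i^Th\|_1\ge c\sqrt n\|h\|$ for all $h$. The $H_i$ are orthogonal, so pairing consecutive layers gives $S(\theta)\ge cp\sqrt n\|x\|\|\theta\|$.

Finally, $\operatorname{tr}T=\sum_i\|t_i\|^2\le pn\|x\|^2$. We conclude by Lemma 2(a). □

## 6. Conclusion

We have determined, up to constants, how the backward error of wide Gaussian ReLU and linear networks depends on width, depth and number of outputs. Rounding errors are shared among about $n/m$ layers. Further layers bring only a logarithmic gain with one output. With several outputs they bring at most a constant factor, because a fixed fraction of the output directions hardly responds to distant layers. Square linear networks with random orthogonal weights do not have this limitation, to first order.

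These results have three restrictions. The lower bounds rely on Model 3, which we assume and do not derive for a particular rounding mode. The condition $u\le(np)^{-17}$ requires only $O(\log np)$ bits, but at practical precisions our statements should be read as first order results. Finally, the proofs use rotational invariance and the homogeneity of the activation, so trained weights and saturating activations remain open.
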